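# Random-Facet Takes $n^{3+o(1)}$ Pivot Steps on Gaussian and Smooth Rotation-Symmetric LPs of Proportional Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exponent of the number of pivot steps of the Random-Facet rule on random linear programs with $n$ variables and $m$ restrictions, where $m/n$ stays in a compact subset of $(2,\infty)$. The rule starts at the optimal vertex of an independent random objective. The restriction vectors are either Gaussian, with arbitrary right-hand sides between two positive constants, or rotation-symmetric, with unit right-hand sides and a fixed, suitably smooth radial density of compact support in $(0,\infty)$. The number of steps is $n^{3+o(1)}$, both in expectation and with probability tending to one.

## 1 Introduction

We consider linear programs

$$\text{maximize } v^Tx \quad\text{subject to}\quad a_1^Tx\le b_1,\ \dots,\ a_m^Tx\le b_m,\qquad x\in\mathbb R^n, \tag{1}$$

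with feasible polyhedron $X$. In Borgwardt's Rotation-Symmetry-Model (RSM), all $b_l$ equal 1, and $a_1,\dots,a_m,v$ and an auxiliary objective $u$ are independent with a common rotation-symmetric distribution. We fix a constant $\kappa$, assume

$$2+1/\kappa\le m/n\le\kappa, \tag{2}$$

and treat two stochastic models.

- **(G)** The vectors $a_l,u,v$ are independent standard Gaussian, and the $b_l\in[1/\kappa,\kappa]$ are arbitrary fixed numbers.
- **(S)** The data follow the RSM, and $\ln\|a_l\|$ has density $\varphi^2$, where $\varphi$ is a fixed Lipschitz function of compact support.

Both models are almost surely nondegenerate. As in [2], Phase II starts at the vertex $x_0$ maximizing $u^Tx$. If there is none, which is exponentially unlikely under (2), any vertex may be used. Let $s$ be the number of pivot steps in Phase II.

For the shadow-vertex rule, Borgwardt [1], [2], [3] proved

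$$\mathbb E\,s\le \text{Const.}\ m^{\frac1{n-1}}n^2\quad\text{for all RSM-distributions.} \tag{3}$$

This rests on a geometric description of the visited vertices, and so does the smoothed analysis, from [4] to [5]. Spielman and Teng [4, §6.2] asked about other rules, randomized ones among them. They pointed to the obstacle that the visited vertices are then defined only by running the algorithm.

We study the Random-Facet rule of Kalai [6] and of Matoušek, Sharir and Welzl [7]. For a face $F$ and a vertex $x\in F$ it works as follows.

**Random-Facet-Algorithm $RF(F,x)$**

1. If $F=\{x\}$, return $x$.
2. Choose uniformly one of the $\dim F$ facets $F'$ of $F$ through $x$, and compute $x'=RF(F',x)$.
3. If $x'$ is optimal on $F$, return it. Otherwise pivot along the edge of $F$ that leaves $F'$ at $x'$. STOP if this edge is unbounded. If it ends in $x^+$, return $RF(F,x^+)$.

In the worst case the expected number of steps lies between $2^{\tilde\Omega(m^{1/3})}$ [8] and $2^{\tilde O(m^{1/2})}$ [6], [7]. Our aim is to show that, under (2) and in both models, $RF(X,x_0)$ takes

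$$s=n^{3+o(1)}\quad\text{steps, in expectation and with probability tending to 1.} \tag{4}$$

For unit right-hand sides, (3) and (4) separate the two rules by a factor of at least $n^{1-o(1)}$. We make no claim for unbounded $m/n$, or for the uniform distribution on the sphere, which (S) does not include.

The exponent has a simple source. At the optimum of a face, the small slacks and the small multipliers are evenly spread. Releasing a restriction whose multiplier lies $R$ spacings below zero changes about $R^{2/3}$ elements of the optimal basis. It creates about $R^{2/3}$ subproblems, in which $R$ is replaced by $R^{2/3}$. This leads to the product $n\cdot n^{2/3}\cdot n^{4/9}\cdots=n^3$.

Section 2 bounds the cost of small subproblems. Section 3 describes the data after a few adaptive optimizations. Sections 4 and 5 show that the even spread is reproduced from level to level, and Section 6 counts the steps.

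Several ideas come from earlier work. Conditioning a Gaussian matrix on an algorithm's history is standard for message passing [9]. For iterated linear programs, Zhang and Li [10] identified the resulting weights, which are squared basis determinants, and bounded the relative entropy at fixed depth. Lemma 2 is a variant of their result. We need in addition a local law, Lemma 3, which resolves groups of polylogarithmically many restrictions. The block decomposition in Lemma 5 is borrowed from compressed sensing [11].

Throughout, $n$ is large, the constants $c,C>0$ depend only on the model, and $\asymp$ means equality up to such constants. $\Phi$ is the standard normal distribution function, $\gamma$ is a standard Gaussian vector, and $\Pi$ denotes orthogonal projection. A subscript $T$ restricts a vector or a subspace to the coordinates in $T$.

## 2 The Recursion Tree

Restrictions will be called *rows*. The *basis* of a vertex is its set of $n$ tight rows, and the *distance* of two bases $B,B'$ is $|B\setminus B'|$. The rows defining the current face are *frozen*.

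We call each pivot step a *node*. It starts at the optimum of a facet of a face $F$, releases the row $f$ of that facet, and reaches $x^+$, where a row $f^+$ becomes tight. Afterwards $f$ is *dead*: it is tight at no vertex of $F$ that is at least as good as $x^+$.

The call $RF(F,x^+)$ freezes the remaining $d=\dim F$ tight rows in a uniformly random order $l_d,\dots,l_1$. Let $F_i$ be the face on which $l_{i+1},\dots,l_d$ are frozen. For $0\le i<d$, the node has an *$i$-th child* if $l_{i+1}$ has a negative multiplier at the optimum of $F_i$. This child is the pivot step releasing $l_{i+1}$. The children with $i<i_0$ and their descendants make up the call $RF(F_{i_0},x^+)$. The initial call $RF(X,x_0)$ is the *root*, and its children are defined in the same way. Thus Random-Facet proceeds like the dimension-by-dimension algorithm of [2], with each stage solved by recursion.

**Lemma 1:** *Suppose that at most $e^Q$ vertices of $F$ are at least as good as $x$, and that at most $h\ge1$ rows not tight at $x$ are tight at one of them. Put $\lambda=\ln(h\ln n)$. Then the number $s$ of steps of $RF(F,x)$ satisfies*

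$$\ln\mathbb E(s+1)^2\le C\sqrt{h\ln n},\qquad \ln\mathbb E(s+1)^2\le C\sqrt{h\Lambda}+C\lambda(1+Q/\Lambda)\quad\text{for }\Lambda\ge C\lambda. \tag{5}$$

*Proof.* The calls form a binary tree with $s+1$ terminal calls; a STOP only shortens the run. The *excess* of a call is the number of facets containing a vertex at least as good as its starting vertex, minus the dimension. Initially it is at most $h$. The first subcall does not increase it. As in [6], [7], order the facets leading to a second subcall by their optimal values. The $i$-th of them lowers the excess by at least $i$.

So every subcall satisfies the hypotheses. The two subcalls of a call are independent once the facet is chosen. If the hypotheses imply $\mathbb E(s+1)\le\bar s$, then grouping pairs of terminal calls by their last common ancestor gives $\mathbb E(s+1)^2\le3\bar s^3$. It therefore suffices to bound the mean.

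*High dimensions.* Let $d_0=\dim F$, $d_1=\lfloor d_0e^{-\Lambda}\rfloor$ and $\Lambda'=\sum_{d_1<d\le d_0}1/d$. Then $\Lambda'\le\Lambda+1$, and $\Lambda'\ge\Lambda-1$ unless $d_1=0$. Fix two vertices at distance $j$. We count the calls of dimension $d_1$, issued from dimension $d_1+1$, whose face contains both. For $j=0$ we count all such calls.

At least $j$ of the available choices exclude one of the two vertices from the first subcall. So the largest expected count, starting from dimension $d$ and excess at most $h$, obeys

$$N(d,h)\le e^{-j/d}N(d-1,h)+\frac1d\sum_{i=1}^{\min(d,h)}N(d,h-i).$$

For $\delta>0$ we have $\frac1d\sum_{i=1}^de^{-\delta i}\le\frac{1-e^{-\delta d}}{\delta d}\le\frac2{2+\delta d}$. Induction gives $N(d_0,h)\le\exp(\delta h+(2/\delta-j)\Lambda')$, and optimizing $\delta$ gives

$$N(d_0,h)\le\exp(3\sqrt{h\Lambda'}-j\Lambda'). \tag{6}$$

With $j=0$ and $\Lambda=\ln n+1$, this proves the first bound in (5), which is the classical one.

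*Low dimensions.* Consider a call with starting basis $B$, in which the vertices at least as good as the start have mutual distances at most $j$, where $1\le j\le h$. Let $H_d$ be the harmonic numbers. Give each subcall of dimension $d$ the potential

$$\binom{h'+j'}{j'}\,(4jH_n)^{j''}\,e^{H_d/H_n}\ \ge1.$$

Here $h-h'$ counts the newly dead rows outside $B$, $j-j'$ the frozen rows outside $B$, and $j-j''$ the dead rows of $B$.

If the chosen row lies outside $B$, Pascal's identity shows that the total potential does not grow. If it is one of the $d_B\ge d-j$ available rows of $B$, the first subcall loses a fraction at least $1/(2dH_n)$. At most $\min(d_B,j)$ of these rows produce a second subcall, which adds a fraction $1/(4jH_n)$. Since $d_B/(2d)\ge\min(d_B,j)/(4j)$, the potential does not grow in expectation. So the call has at most $e^{C\lambda j}$ terminal calls in expectation.

Applying (6) to all pairs of vertices now gives

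$$\mathbb E(s+1)\le e^{3\sqrt{h\Lambda'}}\sum_{j\le d_1}\min\{1,e^{2Q-j\Lambda'}\}\,e^{C\lambda j},$$

which proves the second bound. ∎

## 3 The Distribution of the Data after a Few Optimizations

Up to Theorem 1 we work in model (G). Put $a_{m+1}=u$, $a_{m+2}=v$, $b_{m+1}=b_{m+2}=0$ and $M=m+2$. The column space $L$ of the matrix with rows $a_1,\dots,a_M$ is a uniformly distributed $n$-dimensional subspace of $\mathbb R^M$.

A basis $B\subset[m]$, with complement $N\subset[M]$, determines a slack vector and a multiplier vector by

$$y\in b+L,\quad y_B=0,\qquad z\in L^\perp,\quad z_N=\zeta_N.$$

Here $\zeta=-\mathbf e_{m+2}$ for the objective $v$, and $\zeta=-\mathbf e_{m+1}$ for $u$.

A *query* names an objective, a set $S$ of frozen rows, and a disjoint set $I$ of *open* rows, which are kept as inequalities. All other rows are ignored. The *answer* is the optimal triple $(B,y,z)$. A chain of queries ends if there is no optimal vertex. After $t$ adaptively chosen queries, let $U$ be the span of the vectors $y-b$ obtained, and $W$ the span of the vectors $z$. Let $\mathbb P_{U,W}$ be the uniform distribution on $\{L:U\subset L\subset W^\perp\}$.

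**Lemma 2:** *Given the $t$ answers, every event $\mathcal E$ has conditional probability at most $n^{Ct^2}\,\mathbb P_{U,W}(\mathcal E)^{1/2}$.*

*Proof.* Write $L$ as the graph of a matrix $K:\mathbb R^B\to\mathbb R^N$, and put $\pi_B=\det(\mathrm{Id}+K^TK)^{-1/2}$. In this chart the uniform distribution on the Grassmannian has density proportional to $\pi_B^M$.

The conditions $U\subset L\subset W^\perp$ define an affine space of matrices $K$. Passing to $W^\perp/U$, of dimension $M'$, identifies it affinely with the chart of all complements of the image of $\mathbb R^N\cap W^\perp$. The function $\pi_B$ is the volume spanned by orthonormal bases of $L$ and $\mathbb R^N$, so it is a constant multiple of the corresponding function for this smaller chart. Hence $\mathbb P_{U,W}$ has density proportional to $\pi_B^{M'}$ on the affine space.

The vectors $y,z$ belonging to $B$ are affine functions of $K$, and they decide whether $B$ is optimal. An answer therefore restricts the current density to an affine subspace, and it lowers $M'$ by at most 2. By induction, the conditional distribution has a density $\psi\propto\prod_{j\le t}\pi_{B_j}^{k_j}$ with respect to $\mathbb P_{U,W}$, where $k_j\in\{0,1,2\}$.

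Represent $L/U$ as the image of a Gaussian matrix $G$. Each $\pi_B$ is proportional to $|\det G_0|/\det(G^TG)^{1/2}$, with $G_0$ a square Gaussian matrix, and is independent of $G^TG$. Also, $|\det G_0|$ is a product of independent chi variables with $1,2,\dots$ degrees of freedom. By Jensen's inequality and the bound $C/i$ for the trigamma function on $[i/2,\infty)$,

$$\ln\mathbb E\,e^{a(\ln\pi_B-\mathbb E\ln\pi_B)}\le Ca^2\ln n\qquad(a\ge0).$$

Hölder's inequality for the numerator of $\mathbb E\psi^2$, and Jensen's for its denominator, give $\mathbb E\psi^2\le n^{Ct^2}$. Now apply Cauchy–Schwarz. ∎

From now on we fix a parameter

$$(\ln n)^{1.01}\le P\le n^{0.6}. \tag{7}$$

Our chains have length $t=O(\ln\ln n)$, so $n^{Ct^2}=e^{o(P)}$. An event is *negligible* if its probability, under $\mathbb P_{U,W}$ or under the random orders of the algorithm, is $O(e^{-10P})$.

Put $V=U+W+\mathrm{span}(b,\mathbf e_{m+1},\mathbf e_{m+2})$. Fix a reference pair $y\in b+U$, $z\in W$, and a further query with answer $(B',y',z')$. Given $\sigma,\tau>0$, $\alpha\in U$ and $\beta\in W$, define

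$$Y=\frac{y'-y}\sigma,\quad Z=\frac{z'-z}\tau,\quad p=Y-\alpha,\quad q=Z-\beta,\quad g=p-q,\quad\omega=\alpha-\beta,\quad\mu=\frac y\sigma-\frac z\tau+\omega.$$

Then $\mu\in V$ and

$$y'/\sigma-z'/\tau=\mu+g,\qquad Y-Z=\omega+g. \tag{8}$$

On open rows, $y'/\sigma$ and $z'/\tau$ are the positive and negative parts of $\mu+g$. The next lemma says that $g$ behaves like a standard Gaussian vector.

**Lemma 3:** *Fix at most four sets $I'\subset[m]$. Outside a negligible event, if $y'-y\notin U$ and $z'-z\notin W$, then $\sigma,\tau,\alpha,\beta$ can be chosen so that the following hold.*

**(T1)** *Let $I'$ be one of the fixed sets, $\mu'\in V$, and $\Delta$ an interval whose finite endpoints lie in $[-n,n]$. Put $\nu=\#\{l\in I':\mu'_l+g_l\in\Delta\}$ and $\bar\nu=\frac1n+\sum_{l\in I'}\mathbb P(\mu'_l+\gamma_l\in\Delta)$. Then*
$$|\nu-\bar\nu|\le C(\sqrt{P\bar\nu}+P),\qquad\nu\ln\frac\nu{e\bar\nu}\le CP.$$

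**(T2)** *Let $r_l$ be the rank of $|\mu_l|$ in increasing order among the open rows, and $r_l=M$ for $l\notin I$. Then $\|g\|^2\le Cn$, and $\|g_T\|^2\le C(P+\sum_{l\in T}\ln r_l)$ for all $T$. In particular $|g_l|\le C\sqrt P$.*

**(T3)** *With $B^0=S\cup\{l\in I:\mu_l<0\}$ and its complement $N^0$,*
$$\Big\|\Big(\frac y\sigma+\alpha\Big)_{B^0}\Big\|^2+\Big\|\Big(\frac{z-\zeta}\tau+\beta\Big)_{N^0}\Big\|^2\le C\Big(P+\sum_{l\in I}\Phi(-|\mu_l|)\Big).$$

*Proof. A typical set.* Let $\eta=n^{-10}$. The hyperplanes $\mu_l\in\eta\mathbb Z\cap[-n^3,n^3]$ cut $V$ into $e^{o(P)}$ cells. Let $\mathcal M$ contain one point of each. The rankings and the sets $B^0$ produced by points of $V$ also number $e^{o(P)}$.

Let $\mathcal T$ be the set of $g$ satisfying (T1) for $\mu'\in\mathcal M$ and endpoints in $\eta\mathbb Z$, together with $\|g\|^2\le Cn$ and

$$\sum_l(g_l^2-8\ln r_l)^+\le CP,\qquad\|\Pi_{V_{B^0}\oplus V_{N^0}}g\|^2\le CP,$$
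$$\Sigma:=\sum_{l\in I}(g_l^2-\mu_l^2)^+\le C\Big(P+\sum_{l\in I}\Phi(-|\mu_l|)\Big)$$

for all these rankings, all these sets $B^0$, and all $\mu\in\mathcal M$. We have

$$\mathbb Ee^{(\gamma_l^2-8\ln r)^+/4}\le1+2r^{-2},\qquad\mathbb Ee^{(\gamma_l^2-\mu_l^2)^+/4}\le1+2\Phi(-|\mu_l|).$$

So Chernoff bounds give $\mathbb P(\gamma\notin\mathcal T)\le e^{-30P}$ for large $C$. After enlarging $C$, the same inequalities hold for all $\mu\in V$, all admitted intervals, and all $g$ within $2\eta$ of $\mathcal T$. This gives (T1) and (T2) for such $g$.

To obtain (T3), let $\psi=(p_{B^0},q_{N^0})$. Let $\tilde g$ be $g$ with its signs reversed on $B^0$. Then $p_lq_l=\psi_l^2+\tilde g_l\psi_l$. Moreover $\psi=\rho-\psi^0$, where $\psi^0\in V_{B^0}\oplus V_{N^0}$ is the vector measured in (T3), $\rho$ is supported on $I$, and $0\le\rho_l\le(|g_l|-|\mu_l|)^+$. Hence $\|\rho\|^2\le\sum|g_l|\rho_l\le\Sigma$. Since $p\perp q$,

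$$\|\psi\|^2\le C\sqrt P\,\|\psi^0\|+\Sigma.$$

Therefore $\|\psi^0\|^2\le C(P+\Sigma)$. It remains to show that $g$ can be chosen within $2\eta$ of $\mathcal T$.

*A fixed basis.* Fix $B'$. Put $E_1=\mathbb R^{N'}\ominus V_{N'}$, $E_2=\mathbb R^{B'}\ominus V_{B'}$ and $E=E_1\oplus E_2$, and write $(U+W)^\perp=E\oplus V'$. Represent $L\ominus U$ as the image of a standard Gaussian map $G$ into this space.

The restriction $G_1$ of $G$ to $D=\ker\Pi_{E_2}G$ is a standard Gaussian map into $E_1\oplus V'$. Let $L_0=\mathrm{im}\,\Pi_{V'}G_1$. By symmetry, $L_2=\{q\in E_2\oplus V':G^Tq=0\}$ is uniformly distributed, so we may write it as the image of a standard Gaussian map $G_2$. The space $L_2$ projects bijectively onto $V'\ominus L_0$, and it depends on $G_1$ only through $L_0$. Thus $G_1$ and $G_2$ are independent given $L_0$.

The image of a Gaussian matrix is independent of its Frobenius norm. It follows that

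$$\Pi_{E_1}G_1,\qquad\Pi_{E_2}G_2,\qquad\Xi=\|\Pi_{V'}G_1\|_F^2+\|\Pi_{V'}G_2\|_F^2$$

are independent, and that $\Xi$ is chi-square with $(\dim V')^2$ degrees of freedom.

The component of $y'-y$ orthogonal to $U$ lies in $\mathrm{im}\,G_1$. The component of $z'-z$ orthogonal to $W$ lies in $L_2$. Choose the parameters so that $p=G_1x_1$ and $q=G_2x_2$ with unit vectors $x_1,x_2$. Their $V'$-components are orthogonal, so $\|\Pi_{E^\perp}g\|^2\le\Xi$.

Except with probability $e^{-n^2}$, both $G_1$ and $G_2$ have norm at most $n^2$. Let $\mathcal C(B')$ consist of the vectors $g$ of norm at most $2n^2$ for which some $\mu\in V$ makes $\mu+g$ nonpositive on $I\cap B'$ and nonnegative on $I\setminus B'$. Let $\mathcal B$ be its part at distance more than $2\eta$ from $\mathcal T$. A failure with optimal basis $B'$ implies $g\in\mathcal B$.

Replace $x_1,x_2$ by points of a net of size $e^{o(P)}$, changing $\Pi_Eg$ by at most $\eta$. For fixed net points this gives a standard Gaussian vector $g^E$ in $E$, independent of $\Xi$. Given $g^E$, let $g^0\in E^\perp$ be a shortest vector with $\mathrm{dist}(g^E+g^0,\mathcal B)\le\eta$. A failure requires that $g^0$ exists and that $\Xi\ge\|g^0\|^2$.

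As $\|g^0\|\le3n^2$, the latter event has probability at most $e^{o(P)}e^{-\|g^0\|^2/2}$. This is at most $e^{o(P)}$ times the Gaussian measure of the $\eta$-ball around $g^0$ in $E^\perp$. So the failure probability for $B'$ is at most

$$e^{-n^2}+e^{o(P)}\,\mathbb P\big(\gamma\notin\mathcal T,\ \mathrm{dist}(\gamma,\mathcal C(B'))\le2\eta\big). \tag{9}$$

*Summation over bases.* The number of $B'$ with $\mathrm{dist}(\gamma,\mathcal C(B'))\le2\eta$ is at most

$$\sum_{\mu\in\mathcal M}2^{\#\{l:|\mu_l+\gamma_l|\le3\eta\}}.$$

Each summand has second moment at most $(1+C\eta)^M\le2$. By Cauchy–Schwarz, the sum of (9) over all $B'$ is at most $e^{-15P+o(P)}$. ∎

If $B$ is an earlier basis, we always include $I\cap B$ and $I\setminus B$ among the sets $I'$. We call an open row *captured* if it lies in $B'\setminus B$, and *released* if it lies in $B\setminus B'$. Counting these rows by (T1) gives

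$$|I\cap(B^0\triangle B)|+\sum_{l\in I}\Phi(-|\mu_l|)\le C(|B'\triangle B|+P). \tag{10}$$

## 4 Regular Vertices and Their Neighbourhood

A *state* is a chain of answers, ending in $(B,y,z)$, together with the current sets of open, frozen and dead rows. At a node, the row $f$ is kept apart and is not yet counted as dead. We may choose units, that is, multiply $(y,b)$ and $(z,\zeta)$ by two positive factors. For open rows put

$$\xi_l=y_l-z_l,\qquad\nu^\pm(a)=\#\{l\in I:0<\pm\xi_l\le a\},\qquad w_l=\ln(2+\min\{|\xi_l|,n\}).$$

For all other rows put $w_l=\ln(2+n)$. Write $w(T)=\sum_{l\in T}w_l$ and $\varepsilon=10^{-4}$.

Let $\lambda\in\{2,4\}$, $J\ge P^{1.09}$ and $1\le\Gamma\le e^{\ln^2P}$. The state is *$(\lambda,J,\Gamma)$-regular* if it has three properties.

**(R1)** $a/\lambda\le\nu^\pm(a)\le\lambda a$ for $P\ln P\le a\le J$, and $\nu^\pm(a)\le\lambda a\min\{(a/J)^\varepsilon,\Gamma\}$ for $a\ge J$.

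**(R2)** $\nu^+(a)\ln(1/a)\le P\ln P$ for $1/n\le a\le1$.

**(R3)** For all $\alpha\in U$, $\beta\in W$ and $T,T'\subset[m]$, where $|T|\le J$ and $T'$ contains no dead row,
$$\|\alpha_{T'}\|^2+\|\beta_{T'}\|^2\le J^{\lambda\varepsilon-1}(w(T')+P)\big(\|\alpha_{B\setminus T}\|^2+\|\beta_{N\setminus T}\|^2\big).$$

Property (R3) ensures that the directions already revealed play little part in a small change of basis. A *node* is regular if, in addition,

$$R:=-z_f\le JP^{0.51}. \tag{11}$$

For a regular node, $R^{2/3}\le J^{0.9786}$.

At a $(2,J,\Gamma)$-regular node, let $i_0$ be the least $i\le d$ with $(i/d)R\ge P^{1.65}$, or $i_0=d$ if there is none. For $i\ge i_0$ and $\theta=i/d$, the *thinned node* is obtained by freezing $l_{i+1},\dots,l_d$ and multiplying $z$ by $\theta$.

**Lemma 4:** *Outside a negligible event, the thinned node is $(4,\theta J,\Gamma)$-regular. For $i=i_0$ we have $\theta R\le2P^{1.65}$.*

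*Proof.* If $\theta<1$, then $\theta J\ge P^{1.14}$ by (11). Hypergeometric concentration, applied to the initial segments of the rows ordered by $z_l$, gives (R1). Properties (R2) and (11) persist. Since $1/\theta\le J$, each old weight is at most $C\ln J$ times the new one, which gives (R3). Finally $d\ge J/2$, so $R/d\le2P^{0.51}$. ∎

**Lemma 5:** *Consider a regular state and an integer $k$ with $P\le k\le J^{0.98}$. Let $F'$ be either*

*(i) a face through $y$ of dimension at most $k$ on which the frozen rows are tight, or*

*(ii) the face $F_i$ of a thinned node, whose own parameter $R$ is at most $k^{3/2}$.*

*Let $\mathcal V$ be the set of vertices of $F'$ at least as good as $y$. Outside a negligible event:*

*(a) every open row tight at a vertex of $\mathcal V$ has $y_l\le k^{3/2}\ln^6k$;*

*(b) every vertex of $\mathcal V$ has distance at most $k\ln^5k$ from $B$;*

*(c) $\ln|\mathcal V|\le k\ln^8k$.*

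*Proof.* Let $O$ be the set of rows of $B$ that may be released within $F'$. A vertex of $\mathcal V$ has the form $y+p$, with $p\in L$, $p_{B\setminus O}=0$ and $(y+p)_I\ge0$. In case (ii), $z\perp p$ turns the condition on the objective into

$$\sum_{l\in I\cap B}z_lp_l\le Rp_f. \tag{12}$$

Under $\mathbb P_{U,W}$ we may write $p=Gx+\alpha+\beta$. Here $G$ is an $M\times(n-\dim U)$ standard Gaussian matrix, $\alpha\in U$ and $\beta=-\Pi_WGx$.

*Decomposition.* Put $k_0=\lceil k\ln^2k\rceil$ and $k_1=\lceil k\ln^3k\rceil$. In case (i) the *head* is $T=O$, and all terms involving blocks or $p_f$ below are omitted.

In case (ii), rank $I\cap B$ by increasing $z_l$. Sort the rows with ranks in $(k_0,k^3]$ by decreasing $p_l$, and cut them into groups of $k$. The head $T$ consists of $f$, the rows of rank at most $k_0$, and the first group. Every other group is a *block*, and so is each single row of rank above $k^3$.

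Let $p^{(j)}$ be the restrictions of $p$ to the blocks. The Euclidean norm on a group is at most $k^{-1/2}$ times the sum over the preceding group. By (R1), ranks above $k_0$ have $z_l\ge k_0/4$, and ranks above $k^3$ have $z_l\ge k^2$. So (12) gives

$$\sum_j\|p^{(j)}\|\le Cp_f/\ln^2k. \tag{13}$$

A *test set* is a set of at most $k_1$ open rows with $0<y_l\le k^2$, or a single row of $(I\setminus B)\cup\{f\}$. There are $e^{O(k\ln k)}$ possible heads and blocks, and $e^{O(k\ln^4k)}$ test sets. The $k_1$ open rows with the smallest positive slacks form a test set $T_1$, on which $y_l\le4k_1$.

*Gaussian estimates.* Fix a head. Let $E=\mathbb R^{B\setminus T}\ominus(U+W)_{B\setminus T}$ and $D=\ker\Pi_EG$. Then $\dim D\le3k_0$, and $\dim D\ge k_0/2$ in case (ii). Let $|\cdot|_*$ be the largest norm of the projections onto the spaces

$$(U+W)_{B\setminus T}+(U+W)_{T\cup N}+\mathbb R^{T'},\qquad T'\text{ a test set}.$$

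These spaces are orthogonal to $E$, so the corresponding components of $G$ are independent of $\Pi_EG$.

For fixed $\psi\in E$, the shortest solution of $\Pi_EGx=\psi$ has squared norm $\|\psi\|^2$ divided by a chi-square variable with $\dim D+1$ degrees of freedom. Gaussian concentration, nets of constant mesh and a union bound now give three statements, for all heads, with failure probability at most $e^{-k\ln k}$.

- For every $\psi$ supported on a block, the shortest solution of $\Pi_EGx=\Pi_E\psi$ has $\|x\|\le C\|\psi\|/\sqrt{k_0}$.
- These solutions and all $x\in D$ satisfy $|Gx|_*\le C\sqrt k\ln^2k\,\|x\|$.
- All $x\in D$ satisfy $\|(Gx)^-_{T_1}\|\ge\frac12\sqrt{k_1}\,\|x\|$.

*Proof of (a) and (b).* Put $\Theta=|Gx|_*$. Then $\|\beta\|\le\Theta$. Projecting onto $(U+W)_{B\setminus T}$ and using (13) gives $\|\alpha_{B\setminus T}\|\le2\Theta+p_f$. By (R3), every test set satisfies

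$$\|(\alpha+\beta)_{T'}\|\le Ck^{-0.005}(\Theta+p_f).$$

Taking $T'=\{f\}$ shows $p_f\le2\Theta$. Hence $\|p_{T'}\|\le2\Theta$ for every test set.

Split $x=x'+x''$ with $x'\in D$ and $x''\perp D$. The vector $x''$ is the sum of the shortest solutions for the $p^{(j)}$, so (13) gives $|Gx''|_*\le C\Theta/\ln k$. Consequently

$$\Theta\le C\sqrt k\ln^2k\,\|x'\|,\qquad\|(p-Gx')_{T_1}\|\le C\sqrt k\ln k\,\|x'\|=o(\sqrt{k_1})\,\|x'\|.$$

Feasibility gives $\|p^-_{T_1}\|\le4k_1^{3/2}$, and therefore $\|x'\|\le Ck_1$. We conclude that

$$\|p_{T'}\|\le\min\{Ck^{3/2}\ln^5k,\ k\|x\|\}\quad\text{for every test set}. \tag{14}$$

Single rows give (a). By (14), fewer than $k_1$ captured rows have $y_l>k\ln^4k$. By (R1), at most $4k\ln^4k$ have a smaller slack. The only other row that can enter the basis is $f^+$. This proves (b).

*Proof of (c).* In case (i) the claim follows from (a) and (R1). In case (ii), consider the vertices with $j$ captured rows. Let $a$ be the minimum of 1 and the $j$-th smallest positive open slack. If $j=0$ or $a<1/n$, then (R2) leaves at most $m^{2j+2}\le e^{CP\ln P}$ bases. Otherwise (R2) gives $a^{-j}\le e^{P\ln P}$.

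By (14), $\|x\|\ge a/k$. By (12) and (14), $z_lp_l\le k^4$. So every released row satisfies

$$0\le p_l/\|x\|\le k^5/(az_l).$$

Fix the new basis $B'$. Then $(Gx)_{B'}\in V_{B'}$, which confines $x$ to a space of dimension at most $\dim V$. This space is independent of the released rows of $G$. We may assume $\|G\|\le n$. Using a net for $x/\|x\|$, and the set $\mathcal M$ for $(\alpha+\beta)/\|x\|$, we bound the probability of the last display by

$$e^{o(P)}\prod_{l\text{ released}}\min\Big\{1,\frac{k^5}{az_l}+\frac1n\Big\}.$$

By (R1), $\sum_{l\in I\cap B}\min\{1,1/z_l\}\le C(P\ln P+\Gamma\ln n)$. Summing over all $B'$ allowed by (a) and (b), we get at most

$$e^{o(P)}\sum_{j\le k\ln^5k}k^{3j}(k^7\Gamma/a)^{j+1}\le e^{Ck\ln^7k}.$$

Markov's inequality proves (c). ∎

Applied to the pivot edge of a regular node, with $k=\lceil P\rceil$, part (a) gives

$$y_{f^+}\le CP^{3/2}\ln^6P. \tag{15}$$

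## 5 Comparison of Two Successive Recursion Levels

We first show that the Gaussian term in (8) restores regularity with the original constants. Primes mark the quantities of the new state.

**Lemma 6:** *Assume (T1) for $I'=I$, and (T2). Suppose that for some $j\ge P^{1.095}$ and all $a\ge1$,*

$$\#\{l\in I:|\mu_l|\le C\}\ge cj,\qquad\#\{l\in I:|\mu_l|\le a\}\le Cja\min\{a^\varepsilon,\Gamma\}. \tag{16}$$

*Then there are units with $\xi'=\varrho_0(\mu+g)$ and $\varrho_0\asymp j$, in which (R1) and (R2) hold with parameters $(2,\,j/\ln^2P,\,\Gamma\ln P)$. Moreover $\|g_T\|^2\le C\ln j\,(w'(T)+P)$ for all $T$.*

*Proof.* The expected counts in (T1) are integrals of $\varrho(t)=\sum_{l\in I}\Phi'(t-\mu_l)$. By (16), $\varrho_0:=\varrho(0)\asymp j$ and $|\varrho'|\le Cj$ on $[-1,1]$. Also $\int_{-a}^a\varrho\le Cja\min\{a^\varepsilon,\Gamma\}$ for $a\ge1$.

Thus $\nu^\pm(a)=(1+o(1))a$ for $P\ln P\le a\le j/\ln P$. For larger $a$ we get $\nu^\pm(a)\le Ca\min\{(1+a/j)^\varepsilon,\Gamma\}$. The factors $\ln P$ in the new parameters absorb $C$, and (R1) follows. For $1/n\le a\le1$ we have $\bar\nu\le3a$, so the second inequality in (T1) gives (R2).

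Finally, $r_l\le Cj(1+|\mu_l|)^2$ and $|\mu_l|\le|\xi'_l|+C\sqrt P$ on open rows. Hence $\ln r_l\le Cw'_l\ln j$ for all rows. ∎

**Lemma 7:** *Consider a $(4,J,\Gamma)$-regular thinned node with $i<d$ that satisfies (15), and put $k=R^{2/3}\ge P^{1.1}$. Outside a negligible event:*

*(a) the optimum of $F_i$ is a $(2,J',\Gamma\ln P)$-regular state, with $k/\ln^6k\le J'\le k\ln^6k$;*

*(b) in its units, the rows $l_{i+1},\dots,l_d$ have multipliers at least $-J'P^{0.51}$;*

*(c) if $d/3\le i\le2d/3$ and $J\ge(\ln n)^{100}$, then at least $J'$ of these rows have multipliers at most $-J'$.*

*Proof.* The optimum $(B',y',z')$ answers the query that ignores $f$ and the dead rows. By Lemma 5, the set $T_0=B\triangle B'$ has at most $Ck\ln^5k$ elements.

If $y'-y\in U$, then (R3) with $T=T_0$ and $T'=\{f\}$ gives $y'_f=0$. If $z'-z\in W$, it gives $z'_f=z_f$. Both conclusions are false. So Lemma 3 applies, and we use it for $I$, $I\cap B$, $I\setminus B$ and the set of newly frozen rows.

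*The old directions are small.* Let $T=B^0\triangle B$. By (10) and (T3), $|T|\le J$ and

$$\|\alpha_{B\setminus T}\|^2+\|\beta_{N\setminus T}\|^2+(R/\tau-\beta_f)^2\le Ck\ln^5k. \tag{17}$$

So (R3) gives, for all $T'$ without dead rows,

$$2\|\alpha_{T'}\|^2+2\|\beta_{T'}\|^2\le J^{-0.02}(w(T')+P). \tag{18}$$

In particular $|\omega_l|\le\sqrt P$ on these rows, and $|\beta_f|\le\sqrt P$.

Apply (18) to the set of rows with $\omega_l^2>J^{-0.01}w_l$. It shows that there are at most $P$ such *exceptional* rows. Every other open row has $|\omega_l|\le1+|\xi_l|/J^2$.

*The new scales.* Nonexceptional rows with $0<\xi_l\le\min\{\sigma,J\}$ have $\mu_l\le3$. By (T1) and (R1), at least $c\min\{\sigma,J\}-CP\ln P$ rows are captured. Hence $\sigma\le C(|T_0|+P\ln P)$. The released rows give the same bound for $\tau$.

In particular $\sigma,\tau\le J$. So nonexceptional open rows satisfy

$$|\omega_l|\le1+\tfrac12|y_l/\sigma-z_l/\tau|. \tag{19}$$

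By (T1) and (R1) again, at most $C(\sigma+P\ln P)$ rows are captured and at most $C(\tau+P\ln P)$ are released. Both numbers are within 1 of $|T_0|/2$. On the other hand, (17) gives $\tau\ge ck/\ln^{2.5}k$. Together,

$$\sigma\asymp\tau\asymp|T_0|,\qquad ck/\ln^{2.5}k\le\tau\le Ck\ln^5k.$$

Now (19) and (R1) imply (16) with $j=\tau$. Lemma 6 gives (R1) and (R2) with $J'=\tau/\ln^2P$.

*Property (R3).* From here on $f$ is dead. Open rows have $|\xi_l|\le C|\xi'_l|+C\tau\sqrt P$, so $w_l\le Cw'_l\ln\tau$ for all rows. Every row of $[m]$ that is not dead, except possibly $f^+$, has $Y_lZ_l\le0$. For such rows $|Y_l|+|Z_l|=|\omega_l+g_l|$. If $f^+$ is frozen, then $|Y_{f^+}|\le\sqrt P$ by (15), and $|Z_{f^+}|\le C\sqrt P$ by (8). Thus

$$\|Y_{T'}\|^2+\|Z_{T'}\|^2\le C\ln\tau\,(w'(T')+P). \tag{20}$$

Let $\hat\alpha=\alpha^0+aY$ with $\alpha^0\in U$. Let $|T|\le J'$ and $\Theta=\|\hat\alpha_{B'\setminus T}\|$. Since $Y$ vanishes on $B\cap B'$, we have $\|\alpha^0_{B\setminus(T\cup T_0)}\|\le\Theta$. The old property (R3) then gives

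$$\|\alpha^0_{T'}\|^2\le J^{4\varepsilon-1}(w(T')+P)\,\Theta^2. \tag{21}$$

Captured rows have $y_l\le C\tau\sqrt P$, so their total weight is at most $C\tau\ln\tau$. By (21), $\alpha^0$ has norm at most $\Theta$ on them. By (R1), at least $c\tau$ captured rows outside $T$ have $|Y_l|=y_l/\sigma\ge c$. Therefore $|a|\le C\Theta/\sqrt\tau$. With (20) and (21),

$$\|\hat\alpha_{T'}\|^2\le C\,\frac{\ln\tau}\tau\,(w'(T')+P)\,\Theta^2.$$

The same argument applies to $W+\mathbb RZ$, with $N\cap N'$ and the released rows in place of $B\cap B'$ and the captured rows. This proves (R3), and hence (a).

*The multipliers.* A newly frozen row has $z_l\ge0$ and $|Z_l|\le C\sqrt P$. Its multiplier in the new units is $\varrho_0z'_l/\tau\ge-C\tau\sqrt P$, which gives (b).

Under the assumptions of (c), hypergeometric concentration provides $c\tau$ newly frozen rows of $B$ with $z_l\le\tau$. The nonexceptional ones have $\mu_l\ge-3$. By (T1), at least $c'\tau$ newly frozen rows have $-z'_l/\tau=\mu_l+g_l\ge1$. This gives (c). ∎

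The root needs a separate argument, because the whole objective changes there. At the root we put $i_0=\lceil P^{1.1}\rceil$.

**Lemma 8:** *Outside negligible events, the state at $x_0$ is $(2,n/\ln^2P,\ln P)$-regular. For each $i_0\le i<n$, the optimum of $F_i$ is $(2,J',\ln P)$-regular with $J'=i/\ln^2P$. It satisfies conclusion (b) of Lemma 7, and also conclusion (c) if $n/3\le i\le2n/3$.*

*Proof. Boundedness.* Let $A$ have the rows $a_1,\dots,a_m$. Gordon's inequality [12] states that, for compact sets $S_1,S_2$ of unit vectors,

$$\mathbb E\min_{x\in S_1}\max_{\psi\in S_2}\psi^TAx\ge\mathbb E\max_{\psi\in S_2}\gamma^T\psi-\mathbb E\max_{x\in S_1}\gamma^Tx.$$

Take all unit vectors for $S_1$ and the nonnegative ones for $S_2$. The right-hand side is $\sqrt{m/2}-\sqrt n-o(\sqrt n)$. By (2) and Gaussian concentration, except with probability $e^{-cn}$ we have $\|(Ax)^+\|\ge c\sqrt n\,\|x\|$ for all $x$, and $\|A\|\le C\sqrt n$. Then $X$ is bounded, and all its slack vectors have norm at most $C\sqrt n$ on $[m]$.

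*The first query.* Apply Lemma 3 to the objective $u$, with reference pair $(b,0)$. Mark its quantities by the index 1, and put $\chi=\mu^1+g^1$, where $\mu^1=b/\sigma_1$. Exactly $n$ of $\chi_1,\dots,\chi_m$ are negative. So (T1) and (2) give $\sigma_1\asymp1$.

On $[m]$ we have $p^1=\chi^+-\mu^1$ and $q^1=\chi^-$, while $q^1_{m+2}=0$. Orthogonality gives

$$p^1_{m+1}q^1_{m+1}=\sum_{l\le m}\mu^1_l\chi^-_l\asymp n.$$

The two factors differ by at most $C\sqrt P$, so $|q^1_{m+1}|\asymp\sqrt n$. Also $|p^1_l|\asymp1$ on $B$. By (T2), $\|p^1\|,\|q^1\|\le C\sqrt n$, and

$$\|p^1_{T'}\|^2+\|q^1_{T'}\|^2\le C(|T'|\ln n+P)\qquad(T'\subset[m]). \tag{22}$$

These facts give (R3). Lemma 6 with $j=n$ gives (R1) and (R2).

*The vertex moves.* Let $O$ be the set of the $i$ rows of $B$ that remain open, and let $\hat z$ be the multiplier vector of $B$ for the objective $v$. Under $\mathbb P_{U,W}$, write $\hat z=Gx+\alpha+\beta$. Here $G$ is an $M\times(M-n-1)$ Gaussian matrix, $\alpha=-\Pi_UGx$ and $\beta\in W$.

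The vector $x\ne0$ lies in the kernel of the projection of $G$ onto $\mathbb R^N\ominus V_N$. This kernel has bounded dimension. Outside a negligible event, therefore, $\|\Pi_VGx\|\le C\sqrt P\|x\|$ and $\|(Gx)^-_O\|\ge\frac12\sqrt i\,\|x\|$.

The equation $\hat z_{m+1}=0$ and the size of $q^1_{m+1}$ imply $\|\alpha\|+\|\beta\|\le C\sqrt P\|x\|$. So $\hat z_O$ has a negative entry, and $x_0$ is not optimal on $F_i$.

The optimum of $F_i$ shares a frozen row with $x_0$, so it is not a multiple of $x_0$. Its multiplier vector is not in $W$, because its last coordinate is nonzero. Thus Lemma 3 applies with reference pair $(y,0)$, where $y$ is the slack vector of $x_0$ in the original units.

*The second query.* Write $\alpha=t_1p^1$, $\beta=t_2q^1$ and $t_3=\sigma_1/\sigma+t_1$. Then

$$\mu_l=-t_1\mu^1_l+t_3\chi_l^+-t_2\chi^-_l\qquad(l\le m).$$

Put $j_0=|B\triangle B'|+P\le3i$. Row $m+1$ in (T3), together with (10), gives $t_2^2\le Cj_0/n$. By (T1) and hypergeometric concentration, at least $ci$ rows of $O$ have $|\chi_l|\le1$. Let $c_0$ be a sufficiently small constant.

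Suppose first that $j_0\le c_0n$. Then $|B^0\cap B|\ge n/2$, and (T3) gives $t_1^2\le Cj_0/n$. So $ci$ rows of $O$ have $|\mu_l|\le1$, and (T1) gives $|B\triangle B'|\asymp i$. Counting the captured rows shows

$$\sum_{l\in I\setminus B}\Phi(-\mu_l)\asymp i.$$

If $t_3\le1$, this sum is at least $cn$, which is impossible for small $c_0$. If $t_3>1$, it lies between $cn/t_3-CP$ and $Cn/t_3+CP$. Hence $t_3\asymp\sigma_1/\sigma\asymp n/i$.

Suppose next that $j_0>c_0n$, so that $i\asymp n$. By (T1), at least $cn$ rows of $I\setminus B$ have $\mu_l\le C$. By (T3), $\sum_{l\in I\setminus B}(\mu_l^-)^2\le Cn$. So $c'n$ rows satisfy $|t_3\chi_l-t_1\mu^1_l|\le C$.

Property (T1) for $g^1$, with $\mu'=(1-t_1/t_3)\mu^1$, now forces $|t_3|\le C$. Some of these rows have $\chi_l\le C$, so $|t_1|\le C$ too. Finally, (T1) gives $\|y'_{[m]}\|/\sigma\ge c\sqrt n$, and boundedness gives $\sigma\le C$. Hence $\sigma_1/\sigma\asymp1$.

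In both cases we have obtained

$$\sigma_1/\sigma\asymp n/i,\qquad t_1^2+t_2^2\le Ci/n,\qquad|B\triangle B'|\asymp i,$$

and (16) holds with $j=i$ and $\Gamma=1$. Lemma 6 gives (R1) and (R2).

The rows of $B$ with $|\chi_l|\le1$ have $|\mu_l|\le C$. So (T1) gives $|B\cap B'|\ge cn$. If $i\le2n/3$, a constant fraction of these rows is frozen, and (T1) gives conclusion (c). Conclusion (b) follows from $|\omega_l+g_l|\le C\sqrt P$.

*Property (R3).* On $[m]$ we have $|Y_l|+|Z_l|=|\omega_l+g_l|$. Since $(i/n)\ln n\le C\ln i$, Lemma 6 and (22) give (20) with $\ln i$ in place of $\ln\tau$.

By (R1) for both states, at least $ci$ captured rows have $|Y_l|\ge c$ and $Z_l\ge c$. So $Y\perp Z$ gives $Y_{m+2}Z_{m+2}\ge ci$. The two factors differ by at most $C\sqrt P$, whence $|Z_{m+2}|\ge c\sqrt i$.

Let $|T|\le J'$. For $\hat\alpha=ap^1+a'Y$, look first at $B\cap B'$ and then at the captured rows. This gives $a^2n+a'^2i\le C\|\hat\alpha_{B'\setminus T}\|^2$. For $\hat\beta=aq^1+a'Z$, the rows $m+1$ and $m+2$ give $a^2n+a'^2i\le C\|\hat\beta_{N'\setminus T}\|^2$. Together with (20) and (22), this proves (R3). ∎

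## 6 The Number of Steps in the Complete Recursion

The *skeleton* consists of the root and, recursively, the children with index $i\ge i_0$. Every other pivot step belongs to a call on the face $F_{i_0}$ of a skeleton node.

**All skeleton nodes are regular.** Attach an independent random order of $[m]$ to each sequence of child indices, and let the algorithm use the induced orders. Fix a sequence of child indices and a guess for each entering row $f^+$. Given the orders, the successive face optima form a chain of queries. Units and parameters are chosen as functions of the answers, and the chain is abandoned if regularity fails.

Lemma 7 gives $J'\le J^{0.99}$. So a chain has length $O(\ln\ln n)$, and $\Gamma\le(\ln P)^{O(\ln\ln n)}\le e^{\ln^2P}$ throughout. There are $e^{o(P)}$ choices of indices and guesses, and they include every branch of the actual skeleton. By Lemma 2, each negligible event has true probability at most $e^{-5P+o(P)}$. Hence the conclusions of Lemmas 4, 5, 7 and 8 hold throughout the skeleton, except with probability $e^{-5P+o(P)}$.

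**The size of the skeleton.** At a regular node put $k=\lceil\max\{P,R^{2/3}\}\rceil$. Fix the data and reveal $l_d,l_{d-1},\dots$ in this order. By Lemma 5(b), the $i$-th child exists with conditional probability at most $(k\ln^5k+1)/(i+1)$. Chernoff's bound for adapted indicators leaves, outside a negligible event, at most $Ck\ln^6n\le J^{2/3}P^7$ children.

By Lemma 7, each child in the skeleton has $J'\le J^{2/3}P^7$. So the nodes at depth $t\ge1$ have $J\le n^{(2/3)^{t-1}}P^{21}$. The skeleton therefore has at most

$$n^{1+\frac23+\frac49+\cdots}\,P^{O(\ln\ln n)}\le n^3e^{C\ln^2P} \tag{23}$$

nodes. Let $\Omega_P$ be the event that all these statements about the skeleton hold. Then

$$\mathbb P(\Omega_P^c)\le e^{-4P}. \tag{24}$$

**The remaining calls.** For a call on $F_{i_0}$, Lemma 5 applies with $k\le2P^{1.1}$. So the hypotheses of Lemma 1 hold with $h=\lceil P^{1.66}\rceil$ and $Q=P^{1.11}$. With $\Lambda=P^{0.19}$, the second bound in (5) is $O(P^{0.925})$. The random choices inside these calls are independent of the skeleton. By (23) and Minkowski's inequality,

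$$\mathbb E\big(s^2\mathbf 1_{\Omega_P}\mid\text{data}\big)^{1/2}\le n^3\exp(P^{0.93}). \tag{25}$$

Let $P_j=2^j(\ln n)^{1.01}$, and let $P_r$ be the last of these numbers allowed by (7). Split the probability space according to the first $j$ for which $\Omega_{P_j}$ holds. If none holds, use the first bound in (5) with $h=m$. Cauchy–Schwarz gives

$$\mathbb E\,s\le n^3e^{P_0^{0.93}}+n^3\sum_{j<r}e^{(2P_j)^{0.93}-P_j/2}+e^{C\sqrt{n\ln n}-P_r/2}\le n^3e^{(\ln n)^{0.94}}. \tag{26}$$

**The lower bound.** Take $P=P_0$, and consider a skeleton node with $R\ge(\ln n)^{200}$. This time reveal the order as $l_1,l_2,\dots$. Given the data and $l_1,\dots,l_i$, the face $F_i$ is known, and $l_{i+1}$ is uniform among its newly frozen rows.

Let $d/3\le i\le2d/3$. Whenever conclusion (c) of Lemma 7 holds for $F_i$, the $i$-th child exists and has parameter $R'\ge J'$ with conditional probability at least $J'/d$. By Chernoff's bound, outside a negligible event the node has at least $R^{2/3}/\ln^7n$ children with $R'\ge R^{2/3}/\ln^7n$. By Lemma 8, the root likewise has at least $n/\ln^7n$ children with $R'\ge n/\ln^7n$.

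Put $R_t=n^{(2/3)^{t-1}}/\ln^{21}n$. By induction, there are at least $R_1\cdots R_t$ nodes at depth $t$ with $R\ge R_t$, up to and including the first $t$ with $R_t<(\ln n)^{200}$. This $t$ is $O(\ln\ln n)$. So, except with probability $e^{-4P_0}$,

$$s\ge R_1\cdots R_t\ge n^3e^{-C(\ln\ln n)^2}. \tag{27}$$

We have proved

**Theorem 1:** *Assume (2) and model (G). For all sufficiently large $n$, Random-Facet started at the $u$-optimal vertex satisfies*

$$\mathbb E\,s\le n^3e^{(\ln n)^{0.94}},\qquad\mathbb P\Big(s\ge n^3e^{-C(\ln\ln n)^2}\Big)\ge1-e^{-(\ln n)^{1.01}}.$$

*In particular $\mathbb E\,s=n^{3+o(1)}$, and $\ln s/\ln n\to3$ in probability.*

It remains to pass to model (S). Write $a_l=\|a_l\|\,\tilde a_l/\|\tilde a_l\|$, with standard Gaussian vectors $\tilde a_l$ independent of the lengths $\|a_l\|$. Random-Facet is unaffected by positive rescaling of the rows, of the objectives, or of $x$. So we may use Gaussian objectives and the rows $\tilde a_l$, with right-hand sides given by

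$$\ln b_l=\delta_l-\ln\|a_l\|,\qquad\delta_l=\ln(\|\tilde a_l\|/\sqrt n).$$

Given $\tilde a_l$, the variable $\ln b_l$ has density $\varphi^2(\delta_l-t)$. All $|\delta_l|$ are at most 1, except with probability $e^{-cn}$.

Let $\Delta$ be a bounded interval containing the supports of these densities for $|\delta_l|\le1$. We compare with the model in which the $\ln b_l$ are independent of each other and of the rows, with density

$$\psi(t)=(1-1/n)\,\varphi^2(-t)+\mathbf 1_\Delta(t)/(n|\Delta|).$$

This is a mixture of models (G), for a suitable $\kappa$.

The Lipschitz condition gives $|\varphi^2(\delta-t)-\varphi^2(-t)|\le C(|\delta\,\varphi(-t)|+\delta^2)$. Hence, for $|\delta|\le1$,

$$\int_\Delta\frac{\varphi^4(\delta-t)}{\psi(t)}\,dt\le1+C(\delta^2+n\delta^4+1/n).$$

Since $\mathbb E\delta_l^2\le C/n$ and $\mathbb E\delta_l^4\le C/n^2$, the likelihood ratio of the two models, restricted to $\{\max|\delta_l|\le1\}$, has second moment at most $(1+C/n)^m\le C$.

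An event of probability at most $e^{-4P}$ in the comparison model therefore has probability at most $Ce^{-2P}+e^{-cn}\le e^{-P}$ in model (S). This applies to $\Omega_P^c$ and to the failure of (27). The bounds (5) and (25) hold for each fixed set of data, so (26) remains valid.

**Theorem 2:** *Assume (2) and the Rotation-Symmetry-Model, where $\ln\|a_l\|$ has density $\varphi^2$ for a fixed Lipschitz function $\varphi$ of compact support. Then all conclusions of Theorem 1 hold. Started at the $u$-optimal vertex, Random-Facet needs $n^{3+o(1)}$ pivot steps on the average, whereas by (3) the shadow-vertex rule needs $O(n^2)$.*

## References

[1] Borgwardt, K.H. (1987): *The Simplex Method – A Probabilistic Analysis*, Springer-Verlag.

[2] Borgwardt, K.H. (1998): *Ideas Leading to a Better Bound on the Average Number of Pivot Steps for Solving an LP*, Operations Research Proceedings 1997, p. 1–12.

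[3] Borgwardt, K.H. (1999): *A Sharp Upper Bound for the Expected Number of Shadow Vertices in LP-Polyhedra Under Orthogonal Projection on Two-Dimensional Planes*, Mathematics of Operations Research 24, p. 544–603.

[4] Spielman, D.A., Teng, S.-H. (2004): *Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time*, Journal of the ACM 51, p. 385–463.

[5] Bach, E., Huiberts, S. (2025): *Optimal Smoothed Analysis of the Simplex Method*, arXiv:2504.04197.

[6] Kalai, G. (1992): *A Subexponential Randomized Simplex Algorithm*, Proceedings of the 24th ACM Symposium on Theory of Computing, p. 475–482.

[7] Matoušek, J., Sharir, M., Welzl, E. (1996): *A Subexponential Bound for Linear Programming*, Algorithmica 16, p. 498–516.

[8] Friedmann, O., Hansen, T.D., Zwick, U. (2014): *Random-Facet and Random-Bland Require Subexponential Time Even for Shortest Paths*, arXiv:1410.7530.

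[9] Bayati, M., Montanari, A. (2011): *The Dynamics of Message Passing on Dense Graphs, with Applications to Compressed Sensing*, IEEE Transactions on Information Theory 57, p. 764–785.

[10] Zhang, J., Li, S. (2026): *State Evolution and Universality of Iterated Linear Programs for the Binary Perceptron*, arXiv:2611.04294.

[11] Candès, E., Romberg, J., Tao, T. (2006): *Stable Signal Recovery from Incomplete and Inaccurate Measurements*, Communications on Pure and Applied Mathematics 59, p. 1207–1223.

[12] Gordon, Y. (1985): *Some Inequalities for Gaussian Processes and Applications*, Israel Journal of Mathematics 50, p. 265–289.
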